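# The rate of essential stability for almost every vector optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a logarithmic factor, the best stability estimate valid for the efficient set of almost every vector optimization problem. The feasible set is an arbitrary infinite compact metric space $A$, and the objective space has finite dimension $m\ge2$. The preference set is closed, is closed under addition, and lies between two solid closed convex pointed cones. Let $r_n$ be the least radius for which $2^n$ balls cover $A$. For almost every continuous objective, in the sense of prevalence, and all large $n$, no uniform perturbation of size $n^{-m}(\log n)^{-m-2}$ moves the efficient set by more than $4r_n$ in the Hausdorff distance. This becomes false if the two quantities are replaced by $n^{-m}$ and any quantity below $r_n/16$. In particular, if $r_n$ has order $n^{-\gamma}$, the critical Hölder exponent is $\gamma/m$. The upper estimate also allows the feasible set to vary. We further show that continuous Gaussian noise of constant variance which separates points, added in an interior direction of the smaller cone, almost surely gives every Hölder exponent below $1/(2m)$ in its canonical metric. This bound cannot be raised in general.

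**Keywords** Vector optimization · Essential solutions · Hölder stability · Metric entropy · Prevalence

**Mathematics Subject Classification** 90C29 · 90C31 · 28C20 · 60G15

## 1 Introduction

Essential stability goes back to the work of Fort [7] on fixed points. A solution is essential if all nearby problems have a solution near it, and a problem is stable if all its solutions are essential. Yu [21] proved that most multiobjective problems, in the sense of Baire category, are stable with respect to weakly efficient solutions. Efficient solutions are harder to treat, because their solution mapping is not upper semicontinuous. Xiang and Zhou [20] studied their essential sets, and Kapoor and Lalitha [11] extended that study to general preference sets and varying compact feasible sets in a metric space. The density theorem of [11, Corollary 1] assumes upper semicontinuity at every problem. By [11, Theorem 3], this fails as soon as the decision space has two points and the preference set has a nonzero boundary point.

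Behind these results lies a quantitative question: how accurately must a typical problem be known for its efficient set to be determined within a given distance? Hölder estimates and error bounds are available under growth conditions [3] or for nondegenerate semialgebraic data [9]. The density theorems in [18] give well-posedness at one efficient point. Smoothed analysis treats randomly perturbed linear objectives on discrete sets [4,5,15]. We know of no earlier rate for the whole efficient set of a typical problem on a general compact set. Baire category cannot supply one (Remark 1), so we use its measure-theoretic counterpart, prevalence [6,8].

In this paper we answer the question for $m\ge2$ objectives and preference sets satisfying assumption (D) of Sect. 2, which covers all solid closed convex pointed cones. The rate depends only on $m$ and the metric entropy of the feasible set. Up to a logarithmic factor, accuracy $n^{-m}$ in the objective locates the efficient set of almost every continuous problem to the resolution of a covering by $2^n$ balls. No better rate holds for almost every problem (Theorem 3). The lower bound applies to every random continuous perturbation chosen independently of the problem, whatever its distribution and however it acts on the different objectives.

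We then consider Gaussian perturbations, which include random quadratic regularization on suitable compact subsets of a Hilbert space. For one objective, uniqueness of the minimizer is classical [12], and Ota [17] has recently bounded the size of the set of near-optimal points by means of the expected supremum. Theorem 4 is a dimension-free estimate of this kind for the whole efficient set.

Several ingredients have precedents. The threshold argument of Sect. 4 descends from the isolation lemma [16] and the winner gap of [4]. Exponential shifts and their lack of memory are used in [10,14]. Sect. 5 uses the behaviour of exponential Poisson intensities under shifts, as in [19]. It is guided by the fact that $N$ independent uniform points in a cube have about $(\log N)^{m-1}$ minimal elements [2].

The paper is organized as follows. Section 2 fixes the setting, and Sect. 3 introduces the essential radius. Sections 4 and 5 prove the upper and lower estimates. Section 6 treats Gaussian perturbations, and Sect. 7 concludes.

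## 2 Preliminaries

Let $Y$ be a real vector space of dimension $m$, where $2\le m<\infty$. For $D\subseteq Y$, write $y\preceq y'$ if $y'-y\in D$. We assume throughout:

**(D)** $D$ is closed, $D+D\subseteq D$, and $K\subseteq D\subseteq K'$ for closed convex pointed cones $K,K'$ with $\operatorname{int}K\ne\emptyset$.

The set $D$ need not be convex or a cone. Fix $q\in\operatorname{int}K$ and give $Y$ the norm $\|y\|=\min\{\lambda\ge0\mid \lambda q\pm y\in K\}$, with closed unit ball $\mathbb B$. For $K=\mathbb R^m_+$ and $q=(1,\dots,1)$, this is the maximum norm. We use repeatedly that $\|q\|=1$ and
$$\|y\|\le\lambda\quad\Longrightarrow\quad-\lambda q\preceq y\preceq\lambda q.\tag{1}$$
Fix also a linear functional $\ell$, positive on $K'\setminus\{0\}$, with $\ell(q)=1$. Then $|\ell(y)|\le\|y\|$ on $Y$, and there is $\beta\in(0,1]$ with $\ell(y)\ge\beta\|y\|$ on $K'$.

Let $(X,d)$ be a metric space, with closed balls $B(x,r)$ and Hausdorff distance $h$. A mapping $f$ into $Y$ is *$D$-lower semicontinuous* if, for every $x$ and every neighbourhood $V$ of $f(x)$, it maps some neighbourhood of $x$ into $V+D$. A *problem* is a pair $s=(A,f)$, where $A\subseteq X$ is nonempty and compact and $f:A\to Y$ is bounded and $D$-lower semicontinuous. Its *efficient set* is
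$$E(s)=\{x\in A\mid u\in A,\ f(u)\preceq f(x)\ \Rightarrow\ f(u)=f(x)\}.$$
The following fact is standard; compare [11, Lemma 1 and Theorem 1].

**Lemma 1** *For every problem $s=(A,f)$ and $y\in A$, there is $x\in E(s)$ with $f(x)\preceq f(y)$.*

*Proof* The complement $V$ of $f(y)-D$ is open and satisfies $V+D\subseteq V$. Hence $\{u\in A\mid f(u)\preceq f(y)\}$ is compact. The lower semicontinuous function $\ell\circ f$ has a minimizer on this set, and any such minimizer is efficient. □

The *entropy number* $r_n=r_n(A)$ is the least $r\geq 0$ such that $2^n$ balls $B(c,r)$ with $c\in A$ cover $A$. If $A$ is infinite, the $r_n$ are positive and decrease to zero. Choosing farthest points successively gives $2^n$ points of $A$ at mutual distances at least $r_n$. We put
$$\gamma(A)=\liminf_{n\to\infty}\frac{\log(1/r_n)}{\log n}\in[0,\infty].$$

Let $C(A,Y)$ carry the supremum norm. A Borel set $\mathcal G\subseteq C(A,Y)$ is *prevalent* if there is a random element $P$ of $C(A,Y)$ such that $\mathbb P(f+P\in\mathcal G)=1$ for every $f\in C(A,Y)$. A property holds for *almost every* $f$ if it holds on a prevalent set. In a finite-dimensional space, this notion agrees with the one given by Lebesgue measure [6,8].

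## 3 Essential radius

The *modulus of stability* of a problem $s=(A,f)$ is
$$\Omega(s,\delta)=\sup\{h(E(s),E(A,f+g))\mid g\in C(A,Y),\ \|g\|_\infty\le\delta\}.$$
We call $s$ *Hölder stable with exponent $\alpha$* if $\Omega(s,\delta)=O(\delta^\alpha)$ as $\delta\to0$. To estimate $\Omega$, define for $\delta>0$ and $y\in A$
$$W_\delta(s)=\{x\in A\mid \text{no }u\in A\text{ satisfies }f(u)+\delta q\preceq f(x)\},$$
$$L_\delta(s,y)=\{u\in A\mid f(u)\preceq f(y)+\delta q\}.$$
Both sets increase with $\delta$. We have $E(s)\subseteq W_\delta(s)$, and $L_\delta(s,y)$ meets $E(s)$ by Lemma 1.

**Definition 1** The problem $s$ is *$(r,\delta)$-stable* if, for every $x\in W_\delta(s)$, there is $y\in A$ with $L_\delta(s,y)\subseteq B(x,r)$. The *essential radius* $\Theta(s,r)$ is the supremum of all such $\delta>0$, and is zero if there are none.

The next notion allows the feasible set to vary.

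**Definition 2** Problems $(A,f)$ and $(A',f')$ are *$(\kappa,\delta)$-close* if each point of $A$ and each point of $A'$ belongs to a pair $(x,x')\in A\times A'$ with $d(x,x')\le\kappa$ and $\|f(x)-f'(x')\|\le\delta$. The members of such a pair are called *partners*.

The essential radius controls the modulus of stability from both sides.

**Lemma 2** *Suppose that $s=(A,f)$ and $s'=(A',f')$ are $(\kappa,\delta)$-close problems and $r>0$.*

*(i) $\Theta(s',r+2\kappa)\ge\Theta(s,r)-2\delta$.*

*(ii) If $\Theta(s,r)>2\delta$, then $h(E(s),E(s'))\le r+\kappa$.*

*(iii) If $\Theta(s,r)<\epsilon$, then $\Omega(s,4\epsilon)\ge r/4$.*

*Proof* For (i) and (ii), we may take $\eta>0$ with $\eta+2\delta<\Theta(s,r)$. Denote partners by primes. From (1),
$$x'\in W_\eta(s')\Rightarrow x\in W_{\eta+2\delta}(s),\qquad u'\in L_\eta(s',y')\Rightarrow u\in L_{\eta+2\delta}(s,y).$$
Thus, for each $x\in W_{\eta+2\delta}(s)$, there is $y$ such that
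$$L_{\eta+2\delta}(s,y)\subseteq B(x,r),\qquad L_\eta(s',y')\subseteq B(x,r+\kappa).$$
The second inclusion, applied to partners of points of $W_\eta(s')$, proves (i). For (ii), apply the first inclusion to partners of points of $E(s')$ and the second to points of $E(s)$, and use Lemma 1.

For (iii), choose $x\in W_\epsilon(s)$ such that no $L_\epsilon(s,y)$ lies in $B(x,r)$. Put $\chi(u)=4\epsilon(1-d(u,x)/r)_+$ and $f^\pm=f\pm\chi q$. Lemma 1 gives $u\in E(A,f^-)$ with
$$f(u)+(4\epsilon-\chi(u))q\preceq f(x).$$
Hence $\chi(u)>3\epsilon$, that is, $d(u,x)<r/4$.

If $d(y,x)<3r/4$, then $\chi(y)>\epsilon$. Any $z\in L_\epsilon(s,y)\setminus B(x,r)$ satisfies $f^+(z)+(\chi(y)-\epsilon)q\preceq f^+(y)$, so $y\notin E(A,f^+)$. Therefore $h(E(A,f^-),E(A,f^+))\ge r/2$, and the triangle inequality gives (iii). □

By (i) with $\kappa=0$, the function $f\mapsto\Theta((A,f),r)\in[0,\infty]$ is continuous for the supremum norm. The events defined by it below are therefore measurable.

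**Remark 1** If $A$ has no isolated points, no rate is generic in the sense of Baire. Indeed, any $f\in C(A,Y)$ can be approximated by a mapping $g$ that is constant near a minimizer of $\ell\circ g$, and then $\Theta((A,g),r)=0$ for all small $r$. By continuity, for any positive sequence $(\epsilon_n)$, a residual set of objectives satisfies $\Theta((A,f),1/n)<\epsilon_n$ infinitely often.

## 4 Essential stability of almost every problem

We first stabilize a problem at one scale.

**Lemma 3** *Suppose that $A$ is nonempty and compact, $n\ge1$, $r,\sigma>0$ and $r\ge r_n(A)$. Put $\lambda=2n/\sigma$. There is a random continuous function $p:A\to[-\sigma,0]$ with the following property. If $(A,f)$ is a problem and the values of $f$ have norm at most $R$ in the quotient space $Y/\mathbb Rq$, then for every $\delta>0$,*
$$\mathbb P\big(\Theta((A,f+pq),4r)<\delta\big)\le e^{-n}+15\lambda\delta(1+2R\lambda)^{m-1}.\tag{2}$$

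*Proof* We may assume $\lambda\delta\le1$. Cover $A$ by balls $B(c_i,r)$, $1\le i\le2^n$, with $c_i\in A$ and repetitions allowed. Let $t_i$ be independent exponential variables with rate $\lambda$, and define
$$\chi_i(x)=\sigma\big(d(x,c_i)/r-1\big)_+,\qquad p(x)=\min_i\big(\chi_i(x)-\min\{t_i,\sigma\}\big).$$
Then $-\sigma\le p\le0$, and the minimum at $x$ is attained only by indices with $x\in A_i:=A\cap B(c_i,2r)$. Put $g_i=f+\chi_iq$, $\tilde f=f+pq$ and $\tilde s=(A,\tilde f)$.

Call $t\in\mathbb R$ *admissible for $i$* if there is $y\in A_i$ such that
$$g_j(u)-t_jq\npreceq g_i(y)-tq\qquad\text{for all }j\ne i,\ u\in A_j.\tag{3}$$
Since $f$ is bounded, the admissible numbers form a half-line, unbounded above, with a finite infimum $\tau_i$. This threshold depends only on $(t_j)_{j\ne i}$, and is a $1$-Lipschitz function of these variables in the maximum norm.

We claim that $\tilde s$ is $(4r,\delta)$-stable whenever
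$$t_i\le\sigma\quad\text{and}\quad|t_i-\tau_i|>\delta\qquad\text{for all }i.\tag{4}$$
Under (4), we have $\tilde f(x)\preceq g_i(x)-t_iq$ for all $i$, with equality for some $i$ such that $x\in A_i$. Let $x\in W_\delta(\tilde s)$ and choose such an $i$. Then (3) holds with $y=x$ and $t=t_i+\delta$, since otherwise $\tilde f(u)+\delta q\preceq\tilde f(x)$ for some $u$. Thus $\tau_i\le t_i+\delta$, and (4) forces $\tau_i<t_i-\delta$.

Choose $y\in A_i$ satisfying (3) with $t=t_i-\delta$. Let $u\in L_\delta(\tilde s,y)$, and write $\tilde f(u)=g_j(u)-t_jq$ with $u\in A_j$. Then
$$g_j(u)-t_jq\preceq\tilde f(y)+\delta q\preceq g_i(y)-(t_i-\delta)q,$$
so $j=i$. Hence $L_\delta(\tilde s,y)\subseteq A_i\subseteq B(x,4r)$, which proves the claim.

The first condition in (4) fails with probability at most $2^ne^{-2n}\le e^{-n}$. For the second, condition on $(t_j)_{j\ne i}$. The exponential distribution gives
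$$\mathbb P(|t_i-\tau_i|\le\delta)\le2\lambda\delta\,\mathbb P(t_i\ge\tau_i-\delta)\le2e^2\lambda\delta\,\mathbb P(t_i>\tau_i+1/\lambda).\tag{5}$$

Let $J=\{i\mid t_i>\tau_i+1/\lambda\}$. For $i\in J$, choose $y_i$ satisfying (3) with $t=t_i-1/\lambda$, and put $v_i=g_i(y_i)-t_iq$. Then $v_j\npreceq v_i+q/\lambda$ for distinct $i,j\in J$. If $\|v_i-v_j-aq\|\le1/\lambda$ for some real $a$, we could interchange $i$ and $j$ to make $a\ge0$, and (1) would give a contradiction.

So the images of the $v_i$ in $Y/\mathbb Rq$ are more than $1/\lambda$ apart. They lie in a ball of radius $R$, and comparison of volumes gives $|J|\le(1+2R\lambda)^{m-1}$. Summing (5) over $i$ proves (2). □

Adding a scalar function times $q$ to $f$ does not change $R$. This allows all scales to be stabilized at once. For $n\ge2$, put
$$\delta_n=n^{-m}(\log n)^{-m-2}.$$

**Theorem 1** *Suppose that (D) holds, $A$ is infinite and compact, and $\sigma>0$. There is a random continuous function $p:A\to[-\sigma,0]$, whose law depends only on $A$, $m$ and $\sigma$, with the following property. For every problem $(A,f)$, almost surely the problem $\tilde s=(A,f+pq)$ satisfies*
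$$\Theta(\tilde s,4r_n)>2\delta_n\qquad\text{for all large }n.\tag{6}$$
*For these $n$, every problem $s'$ that is $(\kappa,\delta_n)$-close to $\tilde s$ satisfies $h(E(\tilde s),E(s'))\le4r_n+\kappa$.*

*Proof* Let $\sigma_j=cj^{-1-1/(2m)}$, with $c$ chosen so that $\sum_{j\ge1}\sigma_j=\sigma$. Take independent functions $p_j$ from Lemma 3, with parameters $2^j$, $r_{2^j}$ and $\sigma_j$. The series $p=\sum_jp_j$ converges uniformly.

Put $\epsilon_j=2^{-jm}j^{-m-7/4}$. Condition on $(p_k)_{k\ne j}$ and apply Lemma 3 to $f+\sum_{k\ne j}p_kq$. This gives
$$\mathbb P\big(\Theta(\tilde s,4r_{2^j})<\epsilon_j\big)\le e^{-2^j}+O\big(\epsilon_j(2^j/\sigma_j)^m\big)=O(j^{-5/4}).$$
By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. If $2^{j-1}<n\le2^j$ and $j$ is large, then $r_{2^j}\le r_n$ and $2\delta_n<\epsilon_j$. This proves (6), and Lemma 2(ii) gives the last assertion. □

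Under (D), this removes the upper semicontinuity hypothesis from the density theorem of [11]. The space $S$ considered there consists of pairs $(A,f)$ with $A$ nonempty and compact and with $f$ and $-f$ both $D$-lower semicontinuous on $X$. It carries Hausdorff convergence of $A$ and uniform convergence of $f$.

**Corollary 1** *Suppose that (D) holds. The problems at which $E$ is continuous for $h$ form a dense $G_\delta$ subset of $S$, and all their efficient solutions are essential.*

*Proof* Since $(\epsilon\mathbb B+D)\cap(\epsilon\mathbb B-D)\subseteq(1+2/\beta)\epsilon\mathbb B$, the objectives in $S$ are continuous. Convergence in $S$ therefore implies $(\kappa,\delta)$-closeness with $\kappa,\delta\to0$. Density follows from Theorem 1, after extending $p$ to $X$ by Tietze's theorem. For finite $A$, use the same proof with $r_n+1/n$ in place of $r_n$. The continuity points of a mapping into a pseudometric space form a $G_\delta$ set, and the last assertion is immediate. □

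## 5 Optimality of the rate

Call $v_1,\dots,v_N\in Y$ *$\delta$-tied* if there are indices $a\ne b$ such that $v_b\preceq v_a$, while no $i$ satisfies $v_i+\delta q\preceq v_a$. The next lemma shows that no bounded random perturbation can prevent ties of order $(\log N)^{-m}$.

**Lemma 4** *For each $\eta\in(0,1)$, there are $C_\eta\ge1$ and $N_\eta$, depending only on $\eta,K,K',q,\ell$, with the following property. Suppose that $N\ge N_\eta$ and that $P_1,\dots,P_N$ are random vectors in $\mathbb B$ with any joint law. Then there are $y_1,\dots,y_N\in5\mathbb B$ such that the vectors $y_i+P_i$ are $C_\eta(\log N)^{-m}$-tied with probability at least $1-\eta$.*

*Proof* By Fubini's theorem, it suffices to construct random $y_i$ that succeed with probability at least $1-\eta$ for each fixed $(P_i)\in\mathbb B^N$.

Put $\lambda=\frac18\log N$. Take a Poisson process on $\{1,\dots,N\}\times3\mathbb B$ with intensity $N^{-1}\lambda^me^{\lambda\ell(y)}dy$ on each copy of $3\mathbb B$. Its total mass is $O(\lambda^mN^{3/8})$. Hence, for large $N$, two points share an index with probability at most $\eta/3$. If the index $i$ carries exactly one point, call that point $y_i$. Otherwise put $y_i=5q$.

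Fix $(P_i)$, and define $\tau\in[-1,1]$ by $e^{-\lambda\tau}=N^{-1}\sum_ie^{-\lambda\ell(P_i)}$. The map $(i,y)\mapsto\lambda(y+P_i-\tau q)$ produces a Poisson process $\Pi$ on $Y$ with density
$$\frac1N\sum_ie^{\ell(z)+\lambda\tau-\lambda\ell(P_i)}\,\mathbf 1\{\|z/\lambda+\tau q-P_i\|\le3\}.$$
This is at most $e^{\ell(z)}$ everywhere and equals $e^{\ell(z)}$ on $\lambda\mathbb B$, whatever the $P_i$ are. In the new coordinates, the preference set is $D'=\lambda D$, and $K\subseteq D'\subseteq K'$.

The function $e^\ell$ is integrable on $q-K'$. Choose $T\ge1$ so that its integral over $Q^-=(q-K')\cap\{\ell<-T\}$ is at most $\eta/6$. The set $Q=(q-K')\cap\{\ell\ge-T\}$ is bounded and contains $\mathbb B$. For large $\lambda$, there are $M\ge c_1\lambda^{m-1}$ points $u_k\in\ker\ell$ such that the sets $u_k+Q$ are disjoint and lie in $\lambda\mathbb B$. Here $c_1$, and $c_2$ below, are positive constants depending only on $\eta,K,K',q,\ell$.

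Call $k$ *clear* if $\Pi$ has no point in $u_k+Q^-$. By Markov's inequality, at least $M/2$ indices are clear with probability at least $1-\eta/3$.

For $0<\epsilon\le1/4$, call $k$ *critical* if $u_k+Q$ contains exactly two points of $\Pi$, and they can be labelled $z,z'$ so that
$$z-z'\in Z:=D'\setminus(D'+\epsilon q).$$
For $u\in\ker\ell$, we have $\{t\mid u+tq\in D'\}=[t(u),\infty)$ with $0\le t(u)\le\|u\|$. If $\|u\|\le1/8$, the points $u+tq$ with $t(u)\le t<t(u)+\epsilon$ lie in $Z\cap\frac12\mathbb B$. The volume of this set is therefore at least a constant times $\epsilon$. Consequently,
$$\mathbb P(k\text{ is critical})\ge\frac12\exp\Big(-\int_Qe^\ell\Big)\int_{\frac12\mathbb B}\int_{z'+(Z\cap\frac12\mathbb B)}e^{\ell(z)+\ell(z')}\,dz\,dz'\ge c_2\epsilon.$$

These events concern disjoint subsets of $\{\ell\ge-T\}$. They are thus independent of each other and of the set of clear indices. Take $\epsilon=C\lambda^{1-m}$, where $C\ge1$ satisfies $\exp(-c_1c_2C/2)\le\eta/3$. Since $m\ge2$, we have $\epsilon\le1/4$ for large $N$. With probability at least $1-\eta$, no index is shared and some $k$ is both clear and critical.

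On this event, let $a,b$ be the indices of $z,z'$, and put $v_i=y_i+P_i$. Then $a\ne b$ and $v_b\preceq v_a$. Any point of $\Pi$ in $z-\epsilon q-D'$ lies in $u_k+q-K'$, so it would be $z$ or $z'$, and both are impossible. An unused index $i$ satisfies $v_a\preceq4q\preceq v_i$, which excludes $v_i+(\epsilon/\lambda)q\preceq v_a$. Hence the $v_i$ are $(\epsilon/\lambda)$-tied, and $\epsilon/\lambda=8^mC(\log N)^{-m}$. □

**Remark 2** At a single scale there is no logarithmic gap. Let $A$ consist of $2^n$ points at mutual distance one, with $n$ large. Consider objectives bounded by $5$ and random perturbations bounded by $1$. By Lemmas 3 and 4, the largest value of $\Theta(\cdot,1/2)$ that one perturbation law can guarantee for all these objectives, with probability $1/2$, has exact order $n^{-m}$.

We now place infinitely many such configurations in one continuous objective.

**Theorem 2** *Suppose that (D) holds, $A$ is infinite and compact, $I\subseteq\mathbb N$ is infinite and $\eta\in(0,1)$. For every random element $P$ of $C(A,Y)$, there is $f\in C(A,Y)$ such that, with probability at least $1-\eta$,*
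$$\liminf_{n\in I,\ n\to\infty}n^m\,\Theta\big((A,f+P),r_n/4\big)=0.\tag{7}$$

*Proof* The law of $P$ is tight. After conditioning, it suffices to obtain (7) almost surely when $P$ takes values in a compact, hence equicontinuous, set $\mathcal K$.

For each $n$, choose a set $Z_n\subseteq A$ of $2^n$ points at mutual distances at least $r_n$. There is $x^*\in A$ each of whose neighbourhoods contains more than $\lceil2^{n/2}\rceil$ points of $Z_n$ for infinitely many $n\in I$. Otherwise, a finite covering would give $2^n=O(2^{n/2})$ along $I$.

Adding a constant to the objective does not affect $\Theta$, so we may assume $P(x^*)=0$ for all $P\in\mathcal K$. Put
$$f_0(x)=\Big(\max_{P\in\mathcal K}\|P(x)\|\Big)q.$$
Then $f_0$ is continuous, $f_0(x^*)=0$, and $f_0+P\succeq0$ for all $P\in\mathcal K$.

*Step 1: the sites.* Let $C_j$ be the constant of Lemma 4 for the error probability $2^{-j}$, and put $\sigma_j=\beta2^{-j}/(50C_j)$. We choose numbers $a_j>0$ and increasing $n_j\in I$ recursively, writing $\rho_j=r_{n_j}/4$ and $N_j=\lceil2^{n_j/2}\rceil$.

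Choose $a_j$ so that $\|f_0\|\le\sigma_j$ on $A\cap B(x^*,a_j)$ and, if $j>1$, $a_j\le\rho_{j-1}/2$. Then choose $n_j$ so large that Lemma 4 applies to $N_j$, that
$$\epsilon_j:=\sigma_jC_j(\log N_j)^{-m}\le\sigma_j,$$
and that there are distinct points $x_{ji}\in Z_{n_j}$, $1\le i\le N_j$, with $2\rho_j\le d(x_{ji},x^*)<a_j$. The last requirement can be met because at most one point of $Z_n$ is at distance less than $r_n/2$ from $x^*$.

The ball $B(x_{ji},\rho_j)$ lies in $\{\rho_j\le d(\cdot,x^*)<2a_j\}$. Hence all these balls are disjoint and miss $x^*$.

*Step 2: the objective.* Apply Lemma 4 to the vectors $P(x_{ji})/\sigma_j$ and the preference set $\sigma_j^{-1}D$, which satisfies (D) with the same cones. We obtain $y_{ji}\in5\mathbb B$ such that the vectors $\sigma_jy_{ji}+P(x_{ji})$, $1\le i\le N_j$, are $\epsilon_j$-tied for $D$ with probability at least $1-2^{-j}$. Almost surely this holds for all large $j$.

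Fix $u\in\ker\ell$ with $\|u\|=1$, and put $w_{ji}=2^{-j}u+\sigma_jy_{ji}-f_0(x_{ji})$. Let $\Gamma_{ji}:[0,\infty)\to Y$ be affine on $[0,\frac12]$ and on $[\frac12,1]$, with
$$\Gamma_{ji}(0)=w_{ji},\qquad\Gamma_{ji}(\tfrac12)=\|w_{ji}\|q,\qquad\Gamma_{ji}(t)=0\quad(t\ge1).$$
Then $\Gamma_{ji}(t)\succeq w_{ji}$ for $t\le\frac12$, and $\Gamma_{ji}(t)\succeq0$ for $t\ge\frac12$.

Choose $\rho_j'\in(0,\rho_j]$ so that $f_0+P$ oscillates by at most $\epsilon_j$ on each $A\cap B(x_{ji},\rho_j')$, for all $P\in\mathcal K$. Define
$$f(x)=f_0(x)+\sum_{j,i}\Gamma_{ji}\big(d(x,x_{ji})/\rho_j'\big).$$
The summands have disjoint supports and $\|w_{ji}\|=O(2^{-j})$, so $f$ is continuous.

Put $\tilde f=f+P$ and $\tilde s=(A,\tilde f)$. Then $\tilde f(x^*)=0$ and $\|\tilde f(x_{ji})-2^{-j}u\|\le6\sigma_j$. Moreover, every $y\in A$ satisfies one of the following:

(a) $\tilde f(y)\succeq0$;

(b) $y\in B(x_{ki},\rho_k)$ and $\tilde f(y)\succeq\tilde f(x_{ki})-\epsilon_kq$, for some $k,i$.

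*Step 3: instability.* Suppose that the vectors $\tilde f(x_{ji})$ are $\epsilon_j$-tied, with indices $a,b$, and put $x=x_{ja}$. We first show that $x\in W_{2\epsilon_j}(\tilde s)$. For $v\in D$ and $t\in\mathbb R$,
$$\|tu-v\|\ge\max\{\beta\|v\|,\ |t|-\|v\|\}\ge\beta|t|/2.\tag{8}$$
Assume that $\tilde f(y)+2\epsilon_jq\preceq\tilde f(x)$ for some $y$.

In case (a), $\tilde f(x)\in D$, which contradicts (8) with $t=2^{-j}$. In case (b) with $k\ne j$, the vector $\tilde f(x)-\tilde f(x_{ki})+\epsilon_kq$ belongs to $D$. Its distance from $(2^{-j}-2^{-k})u$ is at most
$$7(\sigma_j+\sigma_k)\le\tfrac{21}{50}\beta\,|2^{-j}-2^{-k}|,$$
again contradicting (8). In case (b) with $k=j$, we get $\tilde f(x_{ji})+\epsilon_jq\preceq\tilde f(x)$, contrary to the choice of $a$. Thus $x\in W_{2\epsilon_j}(\tilde s)$.

Next, no set $L_{2\epsilon_j}(\tilde s,y)$ lies in $B(x,\rho_j)$. If $y$ is outside this ball, the set contains $y$. If $y$ is inside, the set contains $x^*$ in case (a). In case (b), disjointness gives $x_{ki}=x$, and the set contains $x_{jb}$.

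Hence, almost surely, $\Theta(\tilde s,\rho_j)\le2\epsilon_j=O(2^{-j}n_j^{-m})$ for all large $j$. This proves (7). □

Combining the two estimates gives the main result.

**Theorem 3** *Suppose that (D) holds and $A$ is infinite and compact. Write $s=(A,f)$ for $f\in C(A,Y)$.*

*(i) For almost every $f$,*
$$\Omega\big(s,\ n^{-m}(\log n)^{-m-2}\big)\le4r_n\qquad\text{for all large }n.$$

*(ii) It is not true that, for almost every $f$,*
$$\Omega(s,n^{-m})<r_n/16\qquad\text{for all large }n.$$

*(iii) Almost every problem is Hölder stable with exponent $\alpha$ if $0<\alpha<\gamma(A)/m$. This is false if $\alpha>\gamma(A)/m$.*

*Proof* The objectives satisfying $\Theta(s,4r_n)>2\delta_n$ for all large $n$ form a Borel set, which is prevalent by Theorem 1. Lemma 2(ii) gives (i).

For any random $P$, Theorem 2 and Lemma 2(iii) give $f$ such that, with positive probability,
$$\Omega((A,f+P),n^{-m})\ge r_n/16\qquad\text{for infinitely many }n\in I.\tag{9}$$
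This proves (ii).

If $m\alpha<\gamma'<\gamma(A)$, then $r_n\le n^{-\gamma'}$ for large $n$. For $\delta_{n+1}<\delta\le\delta_n$, part (i) gives $\Omega(s,\delta)\le4n^{-\gamma'}=O(\delta^\alpha)$. If $\gamma(A)<\gamma'<m\alpha$, apply (9) to the infinite set $I=\{n\mid r_n\ge n^{-\gamma'}\}$. □

**Example 1** Let $A$ be the set of $1$-Lipschitz functions from $[0,1]^k$ to $[0,1]$, with the uniform metric. Then $r_n$ has order $n^{-1/k}$ [13]. The critical Hölder exponent for problems with $m$ objectives on $A$ is $1/(km)$.

**Example 2** For $A=[0,1]^k$, $r_n$ has order $2^{-n/k}$. If $0<a<1/m$, almost every continuous problem satisfies $\Omega(s,\delta)\le\exp(-\delta^{-a})$ for small $\delta$. This is false if $a>1/m$.

## 6 Gaussian perturbations

The perturbation in Theorem 1 is built from coverings of $A$. We now prove an estimate of the same form as (2) for Gaussian noise.

Let $G$ be a centred Gaussian process on $A$ with continuous paths, such that
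$$v(x):=\mathbb E\,G(x)^2\le1,\qquad\mathbb E\,(G(x)-G(x'))^2\ge d(x,x')^2.\tag{10}$$
Then $v$ is continuous and $w=\mathbb E\max_AG$ is finite [1]. Let $t$ be an independent standard normal variable, and put
$$p=\tfrac t2v-G.\tag{11}$$
If $v$ is constant, the first term has no effect on efficiency. If $A$ lies in the unit ball of a Hilbert space and $G$ is the isonormal process, then $p$ is the random quadratic $\frac t2|x|^2-G(x)$. Whenever the canonical distance $(\mathbb E(G(x)-G(x'))^2)^{1/2}$ separates points, it induces the topology of $A$ and may be taken as $d$.

Suppose first that $A$ is a finite subset of the Euclidean unit ball of $\mathbb R^k$. For $\omega=(a,t)\in\mathbb R^{k+1}$ and $c\in A$, put $p_\omega(x)=\frac t2|x|^2-\langle a,x\rangle$ and $\hat c=(c,1)$. Then
$$p_{\omega+\tau\hat c}(x)=p_\omega(x)+\tfrac\tau2|x-c|^2-\tfrac\tau2|c|^2.\tag{12}$$
A shift along $\hat c$ thus favours the points near $c$, as an increase of $t_i$ did in Lemma 3. A union bound over a net of centres $c$ would cost a factor exponential in $k$. The following lemma avoids it.

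**Lemma 5** *Suppose that $A$ is as above, $F:A\to\mathbb R$, $M,\nu\ge1$, $\rho,\theta>0$ and $\epsilon=\rho^2/(32M\nu)$. For $c\in A$, let $H_c\subseteq\mathbb R^{k+1}$ be a Borel set such that $\{\tau\mid\omega+\tau\hat c\in H_c\}$ has measure at most $\theta$ for every $\omega$. Let $\mathcal E$ be the set of $\omega$ satisfying both conditions:*

*(a) $\langle\omega,\hat c\rangle\le M$ for all $c\in A$;*

*(b) there is $x\in A$ with $(F+p_\omega)(x)\le\min_A(F+p_\omega)+\epsilon$ such that $\omega\in H_c$ for all $c\in A$ with $|c-x|\le\rho$.*

*Then $\mathcal E$ has standard Gaussian measure at most $e^3(2M\theta+e^{-\nu})$.*

*Proof* Let $\xi(\omega)$ be the first minimizer of $F+p_\omega$ in a fixed ordering of $A$. With $\zeta$ standard Gaussian in $\mathbb R^k$ and $b>0$, define
$$\pi^b_c(\omega)=\mathbb P\big(\xi(\omega+(b\zeta,0))=c\big).$$
Then $\sum_c\pi_c^b=1$. Put $\sigma=\sqrt{\epsilon/M}$.

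Fix $\omega\in\mathcal E$, a point $x$ as in (b), and $\tau\in[\frac1{2M},\frac1M]$. Define
$$U_b=\xi(\omega+\tau\hat x+(b\zeta,0))-x,\qquad V_b=b\langle\zeta,U_b\rangle-\tfrac\tau2|U_b|^2.$$
Translating $\zeta$ by $\tau(c-x)/b$ in the Gaussian integral gives
$$\pi_c^b(\omega+\tau\hat c)=\mathbb E\big[\mathbf 1\{U_b=c-x\}\exp(\tau V_b/b^2)\big].\tag{13}$$

Let $\Phi(u)=(F+p_\omega)(x+u)-(F+p_\omega)(x)$ on $A-x$, so that $\Phi\ge-\epsilon$ and $\Phi(0)=0$. By (12), $U_b$ maximizes $b\langle\zeta,u\rangle-\frac\tau2|u|^2-\Phi(u)$. Comparison with $u=0$ gives $V_\sigma\ge\Phi(U_\sigma)\ge-\epsilon$. Comparison of $U_{2\sigma}$ with $U_\sigma$ gives
$$V_{2\sigma}\ge\Phi(U_{2\sigma})+\big(V_\sigma-\Phi(U_\sigma)\big)+\sigma\langle\zeta,U_\sigma\rangle\ge\tfrac\tau2|U_\sigma|^2-2\epsilon.$$
Since $\tau\epsilon/\sigma^2\le1$ and $\tau^2\rho^2/(8\sigma^2)\ge\nu$, it follows from (13) that
$$\sum_{|c-x|\le\rho}\pi_c^\sigma(\omega+\tau\hat c)\ge e^{-1}\,\mathbb P(|U_\sigma|\le\rho),\qquad\sum_c\pi_c^{2\sigma}(\omega+\tau\hat c)\ge e^{\nu-1}\,\mathbb P(|U_\sigma|>\rho).$$

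Let $\varphi$ be the standard Gaussian density on $\mathbb R^{k+1}$. By (a) and $|\hat c|^2\le2$, we have $\varphi(\omega)\le e^2\varphi(\omega+\tau\hat c)$. The two probabilities above sum to one, so (b) yields
$$\varphi(\omega)\le e^3\sum_c\Big[\mathbf 1_{H_c}(\omega)\,\pi_c^\sigma(\omega+\tau\hat c)+e^{-\nu}\pi_c^{2\sigma}(\omega+\tau\hat c)\Big]\varphi(\omega+\tau\hat c).$$

The right side no longer involves $x$. Integrate over $\omega\in\mathcal E$, enlarge the domain on the right to $\mathbb R^{k+1}$, and average over $\tau$. In the term indexed by $c$, substitute $\omega'=\omega+\tau\hat c$. The average of $\mathbf 1_{H_c}(\omega'-\tau\hat c)$ over $\tau$ is at most $2M\theta$, and $\sum_c\pi_c^b(\omega')=1$. This gives the bound. □

**Theorem 4** *Suppose that (D) and (10) hold, $(A,f)$ is a problem with $\|f\|_\infty\le R$, and $\tilde s=(A,f+pq)$ with $p$ given by (11). For $r,\delta>0$ and $\nu\ge1$, put $\lambda=\nu(w+2\sqrt\nu)/r^2$. Then*
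$$\mathbb P\big(\Theta(\tilde s,r)<\delta\big)\le C(1+R\lambda)^{m-1}(\lambda\delta+e^{-\nu}),\tag{14}$$
*where $C$ depends only on $m$. Almost surely, $\tilde s$ is Hölder stable with every positive exponent $\alpha<1/(2m)$.*

*Proof* The graph of $f$ is totally bounded. Choose finite sets $A_j\subseteq A$ over which the graphs become dense in it. Since $p$ is uniformly continuous, Lemma 2(i) shows that $\Theta(\tilde s,r)<\delta$ implies $\Theta((A_j,f+pq),r/2)<\delta$ for all large $j$. By Fatou's lemma, it suffices to bound, for finite $A$ with $\mathbb E\max_AG\le w$, the probability that $\tilde s$ is not $(3\rho,\delta)$-stable, where $\rho=r/6$.

Factoring the covariance matrix, we may identify $A$ with a subset of a Euclidean unit ball and $p$ with $p_\omega$, where $\omega$ is standard Gaussian. By (10), it suffices to use Euclidean balls. Write $s_\omega=(A,f+p_\omega q)$.

Let $H_c$ be the set of $\omega$ such that $W_\delta(s_\omega)$ meets $B(c,\rho)$, but no $L_\delta(s_\omega,y)$ lies in $B(c,2\rho)$. Put $\theta=4\delta/(3\rho^2)$. Suppose that $x\in W_\delta(s_\omega)\cap B(c,\rho)$ and $\tau\ge\theta$. By (12), any $u\in L_\delta(s_{\omega+\tau\hat c},x)$ outside $B(c,2\rho)$ would satisfy
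$$(f+p_\omega q)(u)+\big(\tfrac32\tau\rho^2-\delta\big)q\preceq(f+p_\omega q)(x),$$
which contradicts $x\in W_\delta(s_\omega)$. Hence $\omega\in H_c$ implies $\omega+\tau\hat c\notin H_c$ for all $\tau\ge\theta$. The sets $H_c$ therefore satisfy the hypothesis of Lemma 5.

Put $M=w+2\sqrt\nu$ and $\epsilon=\rho^2/(32M\nu)=1/(1152\lambda)$. We may assume $\delta\le\epsilon/2$, since otherwise (14) is trivial for large $C$. Write $f=Fq+\psi$ with $F=\ell\circ f$. Then $\psi$ takes values in $\ker\ell\cap2R\mathbb B$. Partition $A$ into at most $(1+16R/\epsilon)^{m-1}$ pieces, on each of which $\psi$ oscillates by at most $\epsilon/2$. By (1), each $x\in W_\delta(s_\omega)$ minimizes $F+p_\omega$ on its piece to within $\epsilon$.

If $s_\omega$ is not $(3\rho,\delta)$-stable, some $x\in W_\delta(s_\omega)$ satisfies $\omega\in H_c$ for all $c\in A\cap B(x,\rho)$. Thus condition (b) of Lemma 5 holds on one of the pieces. The function $\max_c\langle\omega,\hat c\rangle$ is $\sqrt2$-Lipschitz and has mean at most $w$. By Gaussian concentration [1], it exceeds $M$ with probability at most $e^{-\nu}$. Applying Lemma 5 to each piece, we bound the required probability by
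$$e^{-\nu}+e^3(1+16R/\epsilon)^{m-1}(96\lambda\delta+e^{-\nu}).$$
This proves (14).

Finally, fix $0<\alpha<1/(2m)$ and take $r=2^{-j}$, $\nu=j^2$ and $\delta=2^{-j/\alpha}$. The bounds (14) are summable in $j$. By the Borel–Cantelli lemma and Lemma 2(ii), almost surely $\Omega(\tilde s,2^{-j/\alpha}/3)\le2^{-j}$ for all large $j$. Letting $\alpha$ run through the rationals completes the proof. □

The next example shows that $1/(2m)$ cannot be raised under these hypotheses, even by using a different random perturbation.

**Example 3** Let $(u_i)$ be orthonormal in a Hilbert space, and put
$$A=\{0\}\cup\{a_iu_i\mid i\ge16\},\qquad a_i=(\log i)^{-1/2}(\log\log i)^{-1}.$$
For independent standard normal $g_i$, we have $a_ig_i\to0$ almost surely. So the isonormal process is continuous on $A$ and satisfies (10). Here $r_n$ has order $n^{-1/2}/\log n$, and $\gamma(A)=1/2$. By Theorem 3(iii), no random continuous perturbation gives an exponent above $1/(2m)$ almost surely for every continuous objective on $A$.

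## 7 Conclusion

For $m$ objectives and a preference set satisfying (D), the stability of almost every continuous problem is governed by the entropy of its feasible set. Locating the efficient set to the resolution of a covering by $2^n$ balls requires accuracy about $n^{-m}$, and the critical Hölder exponent is $\gamma(A)/m$. No convexity, smoothness or growth condition is involved.

The lower bound says that no better rate is prevalent; individual problems can be more stable. Theorem 2 shows that the factor $(\log n)^{m+2}$ in (6) cannot be replaced by a constant, but we have not determined the smallest possible factor. Preference sets with empty interior and infinite-dimensional objective spaces, both allowed in [11], are not covered here.
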